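# EXACT CONVERGENCE THRESHOLDS FOR SELF-PRECONDITIONED APPROXIMATE INVERSE ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chow and Saad proved that their self-preconditioned global iteration for $A^{-1}$ converges if the preconditioned matrices remain uniformly positive definite. This paper determines exactly which bounds on the condition number make that hypothesis unnecessary. We consider $s$ inner steps of Minimal Residual (MR) or GMRES, exact arithmetic, no dropping, and the optimally scaled transpose initial guess. The iteration converges for all $A$, of all orders, with $\kappa(A)^2\le K$ if and only if $K\le K_s$. Here $K_s=2$ for even $s$, while for odd $s$ it is an explicit algebraic number smaller than 2. For MR, parity also governs the manner of failure. Stagnation at a nonsingular wrong limit is confined to a null set when $s$ is odd, but occurs on open sets arbitrarily close to the threshold when $s$ is even. With two inner MR steps and the scaled identity guess, a Gaussian symmetric matrix of large order causes permanent stagnation with probability at least $1/6-o(1)$.

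**Key words.** approximate inverse, self-preconditioning, minimal residual iteration, GMRES, stagnation

**AMS subject classifications.** 65F08, 65F10, 65F35

## 1. Introduction

An approximate inverse $M$ of a real $n\times n$ matrix $A$ can serve as the preconditioner in its own improvement. Chow and Saad [3] call this *self-preconditioning*. Its simplest global form is

$$M_{k+1}=M_k+\alpha_kM_k(I-AM_k),\tag{1.1}$$

where $\alpha_k$ minimizes $\|I-AM_{k+1}\|_F$. More generally, $s$ inner steps of MR or GMRES are taken before the preconditioner is replaced.

If $M_0$ is a positive multiple of $A^T$, then $AM_0$ is symmetric positive definite (SPD). It is shown in [3, §3.4.1] that (1.1) converges, ultimately quadratically, provided that the smallest eigenvalue of $AM_k$ stays above a positive number. This is an assumption on the entire run. Since the Frobenius norm can decrease while individual eigenvalues get worse, it is not clear which matrices $A$ satisfy it, or whether more inner steps help.

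The choice $\alpha_k=1$ gives the Newton–Schulz iteration, which converges from every sufficiently small positive multiple of $A^T$; see Pan and Schreiber [7]. Gower and Richtárik [4] use both that iteration and (1.1) as numerical benchmarks. Venkovic and Anzt [9] prove linear convergence of global MR for SPD matrices without self-preconditioning, where the operator does not change.

Closer to our subject, Kostadinov, Krstić, Rajković and Petković [6] derive convergence conditions for a Schulz iteration with two Frobenius-optimal coefficients, and discuss an earlier method with one adaptive coefficient. Yang et al. [10] fit a coefficient in Newton–Schulz-type iterations. They observe that an unconstrained fit can increase the spectral norm of the residual, and they confine the coefficient to an interval. We know of no earlier exact threshold for the unconstrained iteration, or of a dependence on the parity of $s$.

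We prove that the exact threshold for $\kappa(A)^2$ is

$$K_s=\begin{cases}2,&s\text{ even},\\ 1+w_s,&s\text{ odd},\end{cases}\qquad\text{where}\quad w_s^{\,s+1}+\frac{s}{(s+1)^{1+1/s}}\,w_s^{\,s+2}=1,\quad 0<w_s<1.\tag{1.2}$$

| $s$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $K_s$ | 1.903 | 2 | 1.914 | 2 | 1.930 |

Thus three inner steps have a smaller guaranteed range than two, and no fixed number extends the range beyond $\kappa(A)=\sqrt2$. These statements concern the global iteration with the optimally scaled transpose guess, in exact arithmetic and without dropping. They are uniform in $n$, and the examples near the threshold have very large order.

Section 2 defines the iteration, and §3 establishes (1.2). In §4 we prove the parity law for stagnation of MR and give the random example. Section 5 treats a column-oriented variant and nonsymmetric starts.

## 2. The self-preconditioned global iteration

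We write $\langle X,Y\rangle=\operatorname{tr}(Y^TX)$, $B_k=AM_k$ and $R_k=I-B_k$. The matrix $A$ is nonsingular, and $\kappa$ is the spectral condition number. A prime denotes the value of a quantity after one outer iteration.

### 2.1. Inner and outer iterations

**ALGORITHM 2.1.** (Global self-preconditioned MR with $s$ inner steps)

1. For $k=0,1,2,\dots$ do
2. &emsp; $X:=M_k$, $\;S:=R_k$
3. &emsp; For $i=1,\dots,s$ do
4. &emsp;&emsp; $\beta_i:=\langle S,B_kS\rangle/\langle B_kS,B_kS\rangle$, or $\beta_i:=0$ if $B_kS=0$
5. &emsp;&emsp; $X:=X+\beta_iM_kS$, $\;S:=S-\beta_iB_kS$
6. &emsp; End do
7. &emsp; $M_{k+1}:=X$
8. End do

A *cycle of length $d$* replaces $S$ by $p(B_k)S$, where $p$ minimizes $\|p(B_k)S\|_F$ subject to $\deg p\le d$ and $p(0)=1$. An outer iteration of Algorithm 2.1 consists of $s$ cycles of length 1. The *GMRES version* uses one cycle of length $s$ instead.

In both versions, $M_{k+1}$ is $M_k$ times a polynomial in $B_k$. Hence a singular iterate is followed only by singular iterates, as observed in [3, §3.3].

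### 2.2. Initial guesses

We use the two guesses of [3, §2.3], with the scale factor given there:

- the *transpose guess* $M_0=\omega A^T$, for which we put $H=AA^T$;
- for symmetric $A$, the *identity guess* $M_0=\omega I$, for which we put $H=A$.

In both cases,

$$B_0=\omega H,\qquad \omega=\operatorname{tr}H/\operatorname{tr}H^2.\tag{2.1}$$

Every $B_k$ and every inner residual is a polynomial in $H$. We may therefore work in an orthonormal eigenbasis of $H$ and follow each eigenvalue separately. Except in §§4.3 and 5.2, $H$ is assumed SPD, which is automatic for the transpose guess. Then $1/\omega$ is a weighted mean of its eigenvalues, so

$$\lambda_{\min}(B_0)\le1\le\lambda_{\max}(B_0).\tag{2.2}$$

### 2.3. Residual polynomials

The following facts are standard.

**LEMMA 2.2.** *Let $B$ be symmetric with spectrum in $[a,b]$, where $a>0$. In both versions,*

$$R'=\prod_{i=1}^s(I-\beta_iB)\,R\quad\text{for some }\beta_i\in[1/b,1/a],\qquad \|R'\|_F\le\Big(\frac{b-a}{b+a}\Big)^s\|R\|_F.$$

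*The map $B\mapsto B'$ is continuous on SPD matrices.*

*Proof.* Consider a cycle of length $d$, and let $\lambda_j,\sigma_j$ be the eigenvalues of $B,S$. The normal equations are

$$\sum_j\sigma_j^2\lambda_j\,p(\lambda_j)h(\lambda_j)=0\qquad(\deg h<d).\tag{2.3}$$

If the measure $\sum_j\sigma_j^2\lambda_j\delta_{\lambda_j}$ has more than $d$ support points, then $p$ is its orthogonal polynomial of degree $d$, whose zeros lie in $[a,b]$. Otherwise the minimum is zero, and is attained by a polynomial with $d$ zeros in $[a,b]$.

Comparison with $(1-2\lambda/(a+b))^d$ gives the bound. Continuity follows because the minimum is attained on a locally fixed compact set of polynomials, and the minimizing residual is unique. □

## 3. The exact convergence threshold

**THEOREM 3.1.** *Fix $s\ge1$, either the MR or the GMRES version, and either guess of §2.2, with $H$ SPD.*

1. *If $\kappa(H)\le K_s$, then every $B_k$ is SPD with $\kappa(B_k)<6$, and*
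$$\|R_k\|_F\le(5/7)^{sk}\|R_0\|_F.$$
2. *For every $K>K_s$ there is an SPD matrix $A$, of some order, with $\kappa(H)<K$, for which $M_k$ is singular for all large $k$.*

For odd $s$ we use the notation

$$w=w_s,\qquad V=w^{s+1},\qquad C=\frac{s^s}{(s+1)^{s+1}}.$$

Equation (1.2) gives

$$V=\frac1{1+C^{1/s}w}>\frac12,\qquad CV\Big(\frac V{1-V}\Big)^s=w.\tag{3.1}$$

### 3.1. Preservation of positive definiteness

Let $u\ge0$ and $0\le v<1$. We say that $(u,v)$ *encloses* $B$ if the spectrum of $B$ lies in $[a,b]=[1-v,1+u]$. On this interval put

$$x=\frac\lambda a-1,\qquad y=1-\frac\lambda b,\qquad \rho=\frac ba-1=\frac{u+v}{1-v}.$$

Elementary maximization gives, with $0^0=1$,

$$\max_{[a,b]}x^iy^j=\frac{i^ij^j}{(i+j)^{i+j}}\,\frac{\rho^{i+j}}{(1+\rho)^j}.\tag{3.2}$$

The right-hand side increases with $\rho$.

By a *triangle* we mean a set $\{u,v\ge0:\ u/u_0+v/v_0\le1\}$. An enclosing pair in a triangle can always be enlarged so that it lies on the hypotenuse. The next lemma uses the familiar convex hull property of multi-affine maps.

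**LEMMA 3.2.** *Let $(u,v)$ enclose $B$, and for $0\le j\le s$ define*

$$r_j(\lambda)=(1-\lambda)(-x)^{s-j}y^j,\qquad u_j'=\max_{[a,b]}(-r_j),\qquad v_j'=\max_{[a,b]}r_j.$$

*If all the pairs $(u_j',v_j')$ lie in a triangle $\Delta$, then some pair in $\Delta$ encloses $B'$.*

*Proof.* By Lemma 2.2, the eigenvalues of $B'$ have the form $1-r(\lambda)$, where $r(\lambda)=(1-\lambda)\prod_i(1-\beta_i\lambda)$. Each factor $1-\beta_i\lambda$ is a convex combination of $-x$ and $y$, so $r$ is a convex combination of the $r_j$. The same combination of the pairs $(u_j',v_j')$ encloses $B'$. □

*Proof of Theorem 3.1, part 1.* By (2.2), $B_0$ is enclosed by a pair in

$$\Delta_0=\{u+K_sv\le K_s-1\}=\{\rho\le K_s-1\}.$$

We write $\Delta\to\tilde\Delta$ if enclosure of $B$ by a pair in $\Delta$ implies enclosure of $B'$ by a pair in $\tilde\Delta$.

*Even $s$.* We show that $\Delta_0\to\Delta_0$. Here $x$, $y$ and $|1-\lambda|$ lie in $[0,1]$. For even $j$, the function $r_j$ is $1-\lambda$ times a number in $[0,1]$, so $u_j'\le u$ and $v_j'\le v$. For odd $j$, both $j$ and $s-j$ are positive, so $|r_j|\le xy\le1/8$ by (3.2). In either case $u_j'+2v_j'\le1$.

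In the remaining cases $s$ is odd, so $r_0=(\lambda-1)x^s$ and

$$u_0'=\frac{Cv^{s+1}}{(1-v)^s},\qquad v_0'=u\rho^s.\tag{3.3}$$

*The case $s=1$.* The triangle $\Delta_1=\{u/w+v/V\le1\}$ contains $\Delta_0$, because $w/(1+w)<1/2<V$. We show that $\Delta_1\to\Delta_1$. Since $r_1=(1-\lambda)y$, we have $u_1'\le u$ and $v_1'\le v$. For $j=0$, take $u=(1-t)w$ and $v=tV$, with $0\le t\le1$. By (3.1) and (3.3),

$$\frac{u_0'}w+\frac{v_0'}V=\frac{t^2(1-V)+(1-t)(1-t+tw)}{1-tV}=1-\frac{t(1-t)(2-V-w)}{1-tV}\le1.$$

*Odd $s\ge3$.* Put $\Delta_2=\{u+Cv\le CV\}$. We show that $\Delta_0\to\Delta_2\to\Delta_0$, using the bounds

$$C\le\tfrac{27}{256},\qquad w>0.84,\qquad V<0.72,\qquad(1+w)^{s+1}\ge1+1/C.\tag{3.4}$$

The first holds because $C$ decreases with $s$. The second follows from $w^4\ge V>1/2$. The third follows from (3.1), since $C^{1/s}$ increases with $s$ and exceeds $0.47$ at $s=3$. For the last, use $1.84^4>1+256/27$ when $s=3$, and $1/C<3(s+1)$ when $s\ge5$.

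First let $(u,v)\in\Delta_0$, so that $v/(1-v)\le\rho\le w$. Then (3.3) gives

$$u_0'+Cv_0'\le Cw^s(v+u)\le CV.$$

For $j\ge1$, use $|1-\lambda|\le\max(x,y)$, together with (3.2) and (3.4), to obtain

$$|r_j|\le y\max(x,y)^s\le V\max\Big\{\frac C{1+w},\frac1{(1+w)^{s+1}}\Big\}\le\frac{CV}{1+C}.$$

Thus $\Delta_0\to\Delta_2$.

Next take $u=(1-t)CV$ and $v=tV$, and put $\rho_*=V/(1-V)>1$. Then

$$\rho\le\rho_*\big(t+C(1-t)\big)\le\rho_*\frac{1+t}2.$$

By (3.1) and (3.3), we have $u_0'\le wt^2$ and $v_0'\le w(1-t^2)/2$.

Now let $j\ge1$. For $\lambda\le1$ we have $1-\lambda\le y$, and so (3.2) gives

$$|r_j|\le y^2\max(x,y)^{s-1}\le\max\Big\{\frac{4(s-1)^{s-1}}{s^s}\,w(1-V),\;V^{s+1}\Big\}\le\max\Big\{\frac{8w}{27},\,0.72^4\Big\}<\frac w3.$$

For $\lambda\ge1$, both $|1-\lambda|$ and $y$ are at most $u\le CV$, and so

$$|r_j|\le u^2\rho_*^{\,s-1}\le CVw<w/3.$$

Therefore $u_j'+2v_j'\le w$ for every $j$, including $j=0$. Since $1+w<2$, this proves $\Delta_2\to\Delta_0$.

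On each triangle used, $(1+u)/(1-v)$ is greatest at a vertex. The largest value that occurs is $1/(1-w_1^2)<6$. Lemma 2.2 now gives the stated rate. □

### 3.2. Prescribing the step lengths

The preceding proof allowed arbitrary $\beta_i\in[1/b,1/a]$. We now show that nothing was lost: by choosing eigenvalue multiplicities, one can force the algorithm to follow any finite sequence of such choices as closely as desired. Steering a Krylov method by its spectral weights is an old idea; see, e.g., Scott [8]. Here one choice of weights must control many outer iterations, during which the operator changes.

Let $J=[1,\bar b]$, with $\bar b>1$. A *model* is a sequence of polynomials $f_0,\dots,f_k$ such that $f_0(\mu)=\mu$ and

$$1-f_{\ell+1}=(1-f_\ell)\prod_{i=1}^s\Big(1-\frac{f_\ell}{c_{\ell i}}\Big),\qquad 0\ne c_{\ell i}\in f_\ell(J).\tag{3.5}$$

We call the numbers $c_{\ell i}$ its *nodes*.

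**PROPOSITION 3.3.** *Given a model and $\varepsilon>0$, there is a diagonal matrix $D$, with diagonal entries in $J$, that has the following property. For all $\nu_1,\nu_2\in J$, either version of the iteration, started from (2.1) with $H=D\oplus\operatorname{diag}(\nu_1,\nu_2)$, gives*

$$B_k=D_k\oplus\operatorname{diag}(\ell_1,\ell_2),\qquad\|D_k-I\|_F<\varepsilon,\qquad|\ell_i-f_k(\nu_i)|<\varepsilon.$$

*In the MR version, no denominator vanishes during these $k$ outer iterations.*

*Proof.* Put $T=ks$ and $\mu_0=1$. For $t=\ell s+i$, choose $\mu_t\in J$ with $f_\ell(\mu_t)=c_{\ell i}$. Define the model residuals by

$$P_0=1-\mu,\qquad P_t=P_{t-1}\big(1-f_\ell/f_\ell(\mu_t)\big).$$

Then $P_{\ell s}=1-f_\ell$ and $P_t(0)=1$. The nonzero polynomial $P_{t-1}$ depends only on $\mu_1,\dots,\mu_{t-1}$. By perturbing $\mu_1,\dots,\mu_T$ in turn within $J$, we can therefore arrange that

$$P_{t-1}(\mu_t)\ne0\qquad(1\le t\le T),$$

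while keeping the nodes nonzero and changing $f_k$ by less than $\varepsilon/2$ on $J$. In particular, the nodes within each outer iteration are now distinct.

Let $D$ contain $n_t=L^{3^{T-t}}$ copies of $\mu_t$, called *group $t$*, for $0\le t\le T$. Put $n_{T+1}=1$, and let the integer $L$ tend to infinity. All estimates below are uniform in $\nu_1,\nu_2$. We claim that, initially ($t=0$) and whenever a cycle ends at step $t$,

- (i) the residual entry belonging to each diagonal entry $\mu$ of $H$ is $P_t(\mu)+o(1)$;
- (ii) the squares of the residual entries in groups $0,\dots,t$ have sum $o(1)$.

For $t=0$, this follows from $\omega=1+O(n_1/n_0)$ and $n_1^2/n_0\to0$.

Assume the claim at step $t$, and consider the next cycle, of length $d$, with polynomial $p$. Let $\lambda_j$ and $\sigma_j$ be the entries of the current matrices $B$ and $S$ in group $j$, for $t<j\le t+d$. The $\lambda_j$ tend to distinct nonzero nodes, and the $\sigma_j$ have nonzero limits. All entries of $B$ are bounded, and the squares of the remaining entries of $S$ have sum $O(n_{t+d+1})$.

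In (2.3), take for $h$ the Lagrange basis polynomials of the points $\lambda_{t+1},\dots,\lambda_{t+d}$. This gives

$$|p(\lambda_j)|=O(n_{t+d+1}/n_j)\,\|p\|\qquad(t<j\le t+d),$$

where $\|p\|$ is a norm of the coefficients. Interpolation at $0$ and at these points gives $\|p\|=O(1+\max_j|p(\lambda_j)|)$. Hence $\|p\|=O(1)$, and $p$ tends to the polynomial with value 1 at 0 whose zeros are the $d$ nodes. This proves (i).

After the cycle, each of these groups has squared residual $O(n_{t+d+1}^2/n_j)=O(1/L)$. The residuals of the earlier groups are multiplied by bounded factors. This proves (ii).

The claim for $t=T$ gives the required estimates for large $L$. At MR step $t$, the denominator is at least $n_t\lambda_t^2\sigma_t^2>0$. □

### 3.3. Singularity of $M$ beyond the threshold

*Proof of Theorem 3.1, part 2.* Choose $K_s<\bar b<K$. We first construct a model in which $f_k$ takes a negative value on $J$.

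*Odd $s$.* Suppose that $f_\ell(J)\supset[1,1+u]$ with $u>w$. Taking all nodes equal to 1 gives

$$f_{\ell+1}(J)\supset[1-u^{s+1},1].$$

If $u>1$, we are done. If $u<1$, take all the next nodes equal to $1-u^{s+1}$. By (3.3),

$$f_{\ell+2}(J)\supset[1,1+G(u)],\qquad G(u)=\frac{Cu^{(s+1)^2}}{(1-u^{s+1})^s}.$$

The ratio $G(u)/u$ increases strictly on $(0,1)$, and equals 1 at $u=w$ by (3.1). Repetition therefore reaches $u\ge1$. If $u=1$ occurs, replace it by a slightly smaller value and use $G(u)\to\infty$ as $u\uparrow1$.

*Even $s$.* Here $u=\bar b-1>1$. Taking all nodes equal to 1 maps $[1,1+u]$ onto $[1,1+u^{s+1}]$. Repeat until $f_{k-1}(J)\supset[1,40s]$, and then take the nodes $2,40s,\dots,40s$. This gives $f_k=g\circ f_{k-1}$, where

$$g(\lambda)=1-(1-\lambda)\Big(1-\frac\lambda2\Big)\Big(1-\frac\lambda{40s}\Big)^{s-1}.$$

On $[1,4]$, the last factor lies in $[0.9,1]$. Consequently,

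$$1.11<g(3/2)\le1.125,\qquad g(2)=1,\qquad g(4)\le-1.7.\tag{3.6}$$

For either parity, Proposition 3.3 now gives a diagonal $H$, with spectrum in $J$, for which $B_k$ has a negative eigenvalue. Consider the matrices $H_\theta=(1-\theta)I+\theta H$ for $0\le\theta\le1$. They all have condition number less than $K$.

Let $m$ be the first index for which $B_m$ fails to be positive definite for some $\theta$. By Lemma 2.2, $B_m$ is continuous in $\theta$, and it equals $I$ at $\theta=0$. It is therefore singular for some $\theta$, and so are all its successors. Take $A=H_\theta^{1/2}$ for the transpose guess, and $A=H_\theta$ for the identity guess. □

## 4. Stagnation of self-preconditioned MR

An exactly singular iterate might be removed by perturbing $A$. We show next that Algorithm 2.1 with even $s$ also fails in a way that survives perturbation. This section concerns the MR version only.

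For symmetric $B$ with eigenvalues $\lambda$, write $r=1-\lambda$ and

$$q=\sum\lambda r^2,\qquad N=\sum\lambda^2r^2,\qquad\alpha=q/N.$$

When $N>0$, the first inner step has length $\alpha$ and decreases $\|R\|_F^2$ by $\alpha^2N$.

### 4.1. Behavior at small step lengths

Small inner steps nearly cancel in pairs. This resembles the two-step zigzag of steepest descent studied by Akaike [1]. What remains of the steps changes the preconditioner, and the effect of that change depends on parity.

**LEMMA 4.1.** *Let $B$ be symmetric, with $\|B\|_2\le\Lambda$ and $N>0$. For sufficiently small $|\alpha|$,*

$$\alpha'=\begin{cases}-2\alpha+O(\alpha^2),&s\text{ odd},\\[2pt] \alpha+\dfrac s2\alpha^2+O(\alpha^3),&s\text{ even}.\end{cases}$$

*Each $\lambda$ and each $r$ is multiplied by $1+O(\alpha)$ in the odd case, and by $1+O(\alpha^2)$ in the even case. The required smallness and the implied constants depend only on $s$ and $\Lambda$.*

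*Proof.* For the current inner residual $S$, put $m_j=\langle S,B^jS\rangle$. Then $|m_3|\le\Lambda m_2$ and $m_4\le\Lambda^2m_2$. Since $m_1=\beta_im_2$,

$$\beta_{i+1}=\frac{-m_1+\beta_i^2m_3}{m_2-2\beta_im_3+\beta_i^2m_4}=-\beta_i-\frac{m_3}{m_2}\beta_i^2+O(\beta_i^3).\tag{4.1}$$

Let $\chi=N^{-1}\sum\lambda^3r^2$. Each eigenvalue of $S$ changes by a factor $1+O(\alpha)$, so $m_3/m_2=\chi+O(\alpha)$ throughout the outer iteration. Two consecutive steps thus satisfy

$$\beta_i+\beta_{i+1}=-\chi\alpha^2+O(\alpha^3),\qquad \beta_i\beta_{i+1}=-\alpha^2+O(\alpha^3).$$

Writing $\prod_i(1-\beta_i\lambda)=1+\lambda e(\lambda)$, we find

$$e(\lambda)=\begin{cases}-\alpha+O(\alpha^2),&s\text{ odd},\\ \frac s2\alpha^2(\chi-\lambda)+O(\alpha^3),&s\text{ even}.\end{cases}$$

Here the error terms are polynomials whose coefficients have the indicated order.

We have $r'=r(1+\lambda e)$ and $\lambda'=\lambda(1-re)$. This proves the assertion on the factors, and shows that $N$ changes by a factor of the same form. Furthermore,

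$$q'=\sum\lambda r^2(1-re)(1+\lambda e)^2=q+\sum\lambda r^2(3\lambda-1)e+O(N\|e\|^2).$$

Every moment $\sum\lambda^jr^2$ that occurs has $j\ge1$ and is $O(N)$; for $j=1$ it equals $\alpha N$. For odd $s$, it follows that

$$q'=q-\alpha(3N-q)+O(\alpha^2N)=-2\alpha N+O(\alpha^2N).$$

For even $s$, the identity $\sum\lambda r^2(3\lambda-1)(\chi-\lambda)=N-\chi q$ gives

$$q'=\alpha N+\tfrac s2\alpha^2N+O(\alpha^3N).$$

Division by $N'$ completes the proof. □

**COROLLARY 4.2.** *Let $s$ be even. For each $\Lambda$ there is an $\eta>0$, independent of $n$, with the following property. Suppose that $B_k$ is symmetric, $\|B_k\|_2\le\Lambda$, $N_k>0$ and $0<|\alpha_k|<\eta$.*

1. *If $\alpha_k<0$, then the sequence $B_j$ converges, and for all $j\ge k$ each eigenvalue lies between one half and twice its value at step $k$.*
2. *If $\alpha_k>0$, the same eigenvalue bounds hold for $k\le j\le k+1/(2s\alpha_k)$.*

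*Proof.* Apply Lemma 4.1 with $2\Lambda$ in place of $\Lambda$. As long as the eigenvalue bounds hold and $|\alpha_j|\le2\eta$, we have

$$\tfrac s4\alpha_j^2\le\alpha_{j+1}-\alpha_j\le s\alpha_j^2.$$

In the first case, $\alpha_j$ stays in $[\alpha_k,0)$. In the second, $1/\alpha_{j+1}\ge1/\alpha_j-s$, so $\alpha_j\le2\alpha_k$ in the stated range. In both cases, telescoping gives $\sum\alpha_j^2\le4|\alpha_k|/s$ over the steps taken.

Each eigenvalue therefore changes in total by a factor $1+O(\eta)$, which closes the induction when $\eta$ is small. In the first case the infinite products converge. □

### 4.2. The parity law

Measure and openness refer to the space of all real matrices for the transpose guess, and to the space of symmetric matrices for the identity guess.

**THEOREM 4.3.** *Consider Algorithm 2.1 with either guess of §2.2, and with $H$ SPD.*

1. *Let $s$ be odd. For every $n$ and almost every $A$, the matrices $AM_k$ converge to an orthogonal projector. In particular, convergence of $M_k$ to a nonsingular matrix other than $A^{-1}$ occurs only on a null set.*
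2. *Let $s$ be even and $K>2$. For some $n$, there is a nonempty open set of matrices $A$ with $\kappa(H)<K$ on which $AM_k$ converges to a nonsingular indefinite matrix.*

By Theorem 3.1, the number 2 in part 2 cannot be lowered.

*Proof.* For part 1, suppose first that $q_k\ne0$ for all $k$. Since $\|R_k\|_F$ decreases, the $B_k$ are bounded and $\alpha_k^2N_k\to0$. By Lemma 4.1, there is a small $\eta>0$ such that $|\alpha_{k+1}|\ge\frac32|\alpha_k|$ whenever $|\alpha_k|\le\eta$.

Given $k$, there is thus a first $j\ge k$ with $|\alpha_j|>\eta$, and $\sum_{k\le i<j}|\alpha_i|\le3\eta$. The lemma then gives

$$N_k\le cN_j\le c\eta^{-2}\alpha_j^2N_j,$$

with $c$ independent of $k$. Hence $N_k\to0$, and every eigenvalue approaches the set $\{0,1\}$.

Each inner step is an orthogonal projection of the residual, so

$$\|B_{k+1}-B_k\|_F^2\le s\big(\|R_k\|_F^2-\|R_{k+1}\|_F^2\big)\to0.$$

Every eigenvalue therefore converges, to 0 or to 1.

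It remains to show that, for almost every $A$, either some $R_k$ is zero or no $q_k$ is zero. Proceed through the inner steps in order. Inductively, the current $B$ and $S$ agree, off a null set, with rational functions of $A$. If $S$ is identically zero, we are done. Otherwise consider the open set of matrices near $I$ for which $\|R_0\|_F<1$. There $\|I-B\|_F<1$, so $B$ is SPD. Both $\langle S,BS\rangle$ and $\langle BS,BS\rangle$ are then positive wherever $S\ne0$. They are thus nonzero rational functions, and vanish only on a null set. Taking a countable union proves part 1.

For part 2, use the model for even $s$ from §3.3, and apply Proposition 3.3 with $\varepsilon=0.01$. Fix $\nu_1$ with $f_{k-1}(\nu_1)=3/2$. Move $\nu_2$ within $J$ from a point where $f_{k-1}=2$ to a point where $f_{k-1}=4$.

Along this path $B_k$ is continuous, and $1.1<\ell_1<1.14$ by (3.6). Hence $N_k>0$. The entries of $D_k$, together with $\ell_1$, contribute a number in $(0,1)$ to $q_k$. At the start of the path, $\ell_2>0$ and so $q_k>0$. At its end, $\ell_2<-1.6$ and so $q_k<0$.

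At the last point of the path where $q_k=0$, we must have $\ell_2<0$. Thus $B_k$ is nonsingular and indefinite there. Fix $\Lambda$ larger than its norm, and take $\eta$ from Corollary 4.2. Slightly farther along the path, $B_k$ is still nonsingular and indefinite, and

$$\|B_k\|_2<\Lambda,\qquad -\eta<\alpha_k<0.$$

No earlier denominator vanishes, so these conditions, and $\kappa(H)<K$, persist under small changes of $A$. Corollary 4.2 completes the proof. □

### 4.3. A random example

Stagnation does not require large multiplicities. We illustrate this with two inner steps and the identity guess on an indefinite matrix. (For very indefinite matrices, [3] favors the transpose guess.)

Call a run *frozen through step $m$* if, for all $k\le m$, each eigenvalue of $AM_k$ lies between one third and three times the corresponding eigenvalue of $AM_0$.

**THEOREM 4.4.** *Let $A$ be symmetric, with independent centered Gaussian entries on and above the diagonal, of variance $2/n$ on the diagonal and $1/n$ off it. Apply Algorithm 2.1 with $s=2$ and the identity guess (2.1). As $n\to\infty$, we have $\|AM_0\|_2\to0$ in probability, and*

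1. *for every sequence $m_n=o(n^2)$, the run is frozen through step $m_n$ with probability $1-o(1)$;*
2. *the run is frozen forever with probability at least $1/6-o(1)$.*

*Proof.* We use the following known facts [2, 5]. In probability, $\|A\|_2\to2$ and $\operatorname{tr}A^2/n\to1$. In distribution,

$$(\operatorname{tr}A,\ \operatorname{tr}A^3-3\operatorname{tr}A)\to(G_1,G_2),$$

where $G_1$ and $G_2$ are independent centered Gaussians with variances 2 and 6. The $O$-estimates below hold on events of probability arbitrarily close to 1. In particular, $\|B_0\|_2=O(1/n)$.

Put $p_j=\operatorname{tr}B_0^j$. By (2.1), $p_1=p_2$. Moreover,

$$a:=\frac{p_3}{p_2}=\frac{\operatorname{tr}A\,\operatorname{tr}A^3}{(\operatorname{tr}A^2)^2}=O(n^{-2}),\qquad b:=\frac{p_4}{p_2}=O(n^{-2}),$$

and $p_j/p_2=O(n^{-3})$ for each fixed $j\ge5$. Write $\doteq$ for equality up to $O(n^{-3})$, and put $c=a-b$. At the first inner step,

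$$(m_1,m_2,m_3,m_4)/p_2\doteq(-1+a,\ 1-2a+b,\ a-2b,\ b).$$

Hence $\beta_1\doteq-1-c$. The first equality in (4.1) gives $\beta_2\doteq(1-2b)/(1-2b)=1$. Up to errors $O(n^{-3})$ in the three coefficients,

$$B_1=(1-c)B_0+(1+2c)B_0^2-(1+c)B_0^3.$$

So the first outer iteration multiplies each eigenvalue by $1+O(1/n)$, and

$$(\operatorname{tr}B_1,\ \operatorname{tr}B_1^2,\ \operatorname{tr}B_1^3)/p_2\doteq(2-b,\ 1+b,\ a+3b).$$

It follows that

$$q_1/p_2\doteq(2-b)-2(1+b)+(a+3b)=a,\qquad N_1/p_2=1+O(n^{-2}).$$

Therefore $\alpha_1\doteq a$, and $n^2\alpha_1$ converges in distribution to $G_1(3G_1+G_2)$.

This limit is almost surely nonzero, and it is negative exactly when $G_2/G_1<-3$. Since $G_2/(\sqrt3\,G_1)$ is a standard Cauchy variable, that event has probability

$$\frac12-\frac{\arctan\sqrt3}\pi=\frac16.$$

Both assertions now follow from Corollary 4.2, whose constants do not depend on $n$. □

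## 5. Variations

### 5.1. Column-oriented iterations

Chow and Saad [3, §2.4] describe a parallel variant in which each column chooses its own step lengths, and the preconditioner is replaced after all columns have been updated. Our examples apply to it as well.

**COROLLARY 5.1.** *For this variant, with $s$ inner MR or GMRES steps and no dropping, both parts of Theorem 3.1 hold within the class of real circulant matrices. For MR with even $s$, and any $K>2$, there is an SPD circulant $A$ with $\kappa(H)<K$ for which $AM_k$ has a nonsingular indefinite limit.*

*Proof.* If $B$ and $S$ are circulant, every column of $p(B)S$ has norm $\|p(B)S\|_F/\sqrt n$. On circulants, the variant therefore coincides with the global iteration.

Doubling all eigenvalue multiplicities of $H$ changes neither $\omega$ nor the residual polynomials. A doubled list of $n$ positive numbers is the spectrum of an SPD circulant of order $2n$: assign one number to the frequencies $0$ and $n$, and one to each pair $j,2n-j$ with $0<j<n$. Its positive square root is circulant too. □

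### 5.2. A nonsymmetric initial residual

The protection that odd $s$ gives against stagnation depends on symmetry. Consider the matrix of order 18

$$A=\operatorname{diag}(1,1,1,1,1,1,1,1,-2)\otimes\begin{pmatrix}1&1\\-1&1\end{pmatrix},$$

with $M_0=(\operatorname{tr}A/\|A\|_F^2)I=I/4$. For general $B$, put

$$q=\langle R,BR\rangle,\qquad N=\|BR\|_F^2,\qquad \alpha=q/N,\qquad \zeta=\langle R,B^2R\rangle/N.$$

At $B_0$ we have $N>0$ and $q=8\cdot\frac5{16}-\frac52=0$. Also $\zeta=0$, because $B_0^2$ is skew-symmetric.

For $B$ near $B_0$, first-order expansion of the MR steps gives $\beta_{i+1}=-\zeta\beta_i+O(\alpha^2)$ and

$$q'=q-(1+2\zeta)N\sum_i\beta_i+O(\alpha^2).$$

Hence $\alpha'=O(|\zeta\alpha|+\alpha^2)$, while $B'-B=O(\alpha)$. In a neighborhood of $B_0$, the quantity $|\alpha|$ is thus at least halved at each outer iteration, and the total displacement is $O(|\alpha_0|)$. For every $s$, all matrices sufficiently close to $A$ therefore lead, with their scaled identity guess, to a nonsingular wrong limit.

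## 6. Conclusion

For the global iteration without dropping, started from the optimally scaled transpose, the positivity hypothesis in [3] can be replaced by $\kappa(A)^2\le K_s$. No larger bound on the condition number works in all dimensions. Additional inner steps reduce the residual of the current outer iteration, but they need not make the whole process safer. For MR, an even number of them creates open sets on which the process stagnates.

We have not determined the smallest order at which failure occurs for a given condition number, or how often the projector in Theorem 4.3 is singular. The results do not cover numerical dropping, or the sequential algorithm that changes the preconditioner after every column.
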